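# Estimating Long-Term Treatment Effects When Samples Measure Different Short-Term Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing methods for combining a short experiment with long-term observational data need both samples to record the same short-term outcomes. We study the case where they do not, and a third sample links the two measurements. The long-term effect then depends on two integral equations, which may be arbitrarily ill-posed and may have many solutions. Let $\beta$ be the smaller of the two nuisance functions' ratios of smoothness to dimension. We show that the minimax rate is $n^{-\min\{1/2,\,2\beta\}}$, up to a logarithm at $\beta=1/4$. Root-$n$ estimation is therefore possible with half the smoothness that existing methods require, and with no condition on the integral operator. The estimator makes one pass through the data. It is semiparametrically efficient when $\beta>1/4$ and the solutions are unique. The upper bound extends to a general class of doubly robust functionals, including functionals of nonparametric instrumental variable regressions.

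**Keywords:** Long-Term Treatment Effects, Data Combination, Ill-Posed Inverse Problems, Minimax Rates

**JEL Codes:** C13, C14, C26

## 1. Introduction

Experiments usually end before the outcomes of greatest interest are realized. A common response is to learn the relationship between short-term and long-term outcomes from an older data set and apply it to the experiment (Athey, Chetty, Imbens, and Kang, 2019; Athey, Chetty, and Imbens, 2020). Chen and Ritzwoller (2023) derive the efficiency bounds for this approach and construct estimators that attain them. Their analysis requires the two data sets to contain the same short-term outcomes. Since the older data were collected years earlier and for other purposes, they often do not.

This paper considers mismatched measurements. The experiment records a short-term outcome $S$. The long-term data record the outcome of interest $Y$ and an earlier short-term outcome $R$. A linking sample records $R$ and $S$. Under a sequential version of surrogacy, these samples identify the long-term effect.

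Estimation is harder than with matched outcomes, because the surrogate index $E[Y\mid S]$ is no longer a regression that can be run. It solves an integral equation whose operator is unknown and need not be invertible. The weights that would correct its bias solve a second such equation. Available methods require both functions to have more than $d/2$ derivatives, where $d$ is their dimension. Many also restrict the operator in ways that are hard to assess.

We make two contributions. First, Section 3 determines the limits of estimation. Suppose that the two functions have $\beta_1d_1$ and $\beta_2d_2$ derivatives in dimensions $d_1$ and $d_2$, and put $\beta=\min\{\beta_1,\beta_2\}$. With no restriction on the dependence between $R$ and $S$,

$$
\inf_{\hat\tau}\ \sup_{P}\ \big(E_P(\hat\tau-\tau)^2\big)^{1/2}\ \asymp\ n^{-\min\{1/2,\;2\beta\}}\qquad(\beta\neq 1/4).
$$

The threshold for root-$n$ estimation is thus $d/4$ derivatives, and each function must meet it separately. We also derive the semiparametric efficiency bound.

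Second, Section 4 constructs an estimator that attains these limits. It computes the nuisance functions by one pass of stochastic gradient descent–ascent and inverts no matrix. The same construction applies to any doubly robust moment that is bilinear in its nuisance functions. Section 5 concludes, and Appendix A contains all proofs.

### 1.1 Related literature

Our identification argument is a known one: a linear functional of a non-unique solution is identified when the adjoint equation is solvable (Santos, 2011; Severini and Tripathi, 2012; Bennett et al., 2022). Integral equations also arise in the long-term models of Imbens et al. (2022) and Hung and Chen (2026). Kivva, Novik, and Kiyavash (2026) show that identification from overlapping samples can go beyond the do-calculus. Our contribution concerns estimation.

There are two main approaches to such functionals. The first restricts the operator through measures of ill-posedness, source conditions, or closedness of the function classes (Chen and Pouzo, 2015; Bennett et al., 2022, 2023). The second avoids these restrictions and bounds the error by the Rademacher complexity of the nuisance classes (Uehara, Huang, and Jiang, 2020; Kallus, Mao, and Uehara, 2021). For Sobolev classes with a common index $\beta$, the root-$n$ guarantees that we know of in either approach need $\beta>1/2$. Below that value, the second approach gives at best the rate $n^{-\beta}$. We halve the threshold, double the exponent below it, and show that neither can be improved.

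The number $1/4$ is familiar from problems with no inverse structure (Bickel and Ritov, 1988; Robins et al., 2008, 2009; Liu et al., 2017). The estimators developed there invert a well-conditioned Gram matrix. Its counterpart here is a cross-moment matrix that may be singular.

We borrow several tools. The recursion is standard (Nemirovski et al., 2009; Dai et al., 2017), as is its averaging (Polyak and Juditsky, 1992). Fitting the two nuisance functions on separate folds follows Newey and Robins (2018). Hyperbolic truncation appears in Robins et al. (2008). The lower bound uses the mixtures of Ingster (1987) and is related to the threshold for many weak instruments (Mikusheva and Sun, 2022). The new ingredient is the norm in which we analyze the recursion.

### 1.2 Notation

We write $H^a$ for the $L^2$-Sobolev space of order $a>0$ on a unit cube. The Euclidean, operator, and Frobenius norms are $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$. Positive constants $c$ and $C$ may change between lines. Unless stated otherwise, they depend only on the constants that define the model.

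## 2. Problem Formulation

Consider an experiment that evaluates an early reading program and follows students until a fifth-grade test. An older cohort study contains third-grade scores and adult earnings. School records for the same population contain both tests, but no earnings. The researcher wants the effect of the program on earnings.

It is tempting to predict the third-grade score from the fifth-grade score, and then earnings from that prediction. This procedure is inconsistent. In a linear Gaussian model, it multiplies the true effect by the squared correlation between the tests.

### 2.1 Data

Let $R\in[0,1]^{d_1}$, $S\in[0,1]^{d_2}$, and $Y\in[-1,1]$ be the three successive outcomes in the observational population. Let $R(w),S(w),Y(w)$ be potential outcomes in the experimental population, for $w\in\{0,1\}$. The researcher has four independent random samples of size $n$:

- the treated and control arms of the experiment, which record $S^1$ and $S^0$;
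- a linking sample $(R^L,S^L)$, distributed as $(R,S)$;
- a long-term sample $(R^O,Y)$, distributed as $(R,Y)$.

We collect one draw from each in $B=(S^1,S^0,R^L,S^L,R^O,Y)$ and observe $B_1,\dots,B_n$. The pair $(R,S)$ need not have a joint density. In particular, baseline covariates can be appended to both $R$ and $S$.

### 2.2 Estimand

The target is the long-term average treatment effect in the experimental population,
$$\tau=E[Y(1)-Y(0)].$$

### 2.3 Identifying Assumptions

**Assumption 2.1 (Randomization).** For each $w$, $S^w$ is distributed as $S(w)$.

**Assumption 2.2 (Sequential Surrogacy).** For each $w$, the law of $S(w)$ given $R(w)=r$ is the law of $S$ given $R=r$. Moreover, there is a function $\nu$ with $E[Y\mid R,S]=\nu(S)$ and $E[Y(w)\mid R(w),S(w)]=\nu(S(w))$.

In words, treatment acts through $R$, which acts through $S$, and both steps work alike in the two populations.

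**Assumption 2.3 (Overlap).** The law of $R(w)$ has a bounded density $\alpha_w$ with respect to the law of $R$.

Write $\alpha=\alpha_1-\alpha_0$.

**Proposition 2.1.** *Under Assumptions 2.1–2.3, for all bounded $f$ and $g$,*
$$
R^O\overset{d}{=}R^L,\qquad E[g(S^w)]=E[\alpha_w(R^L)g(S^L)],\qquad E[f(R^O)Y]=E[f(R^L)\nu(S^L)], \tag{2.1}
$$
*and*
$$
\tau=E[\alpha(R^L)\nu(S^L)]. \tag{2.2}
$$
*All bounded solutions of (2.1) give the same value in (2.2), so $\tau$ is identified.*

## 3. Efficiency and Minimax Bounds

### 3.1 Nuisance Functions

The two nuisance functions are the weight $\alpha$ and the surrogate index $\nu$. Neither need be identified. They enter the moment function
$$
m(B;f,g)=g(S^1)-g(S^0)+f(R^O)Y-f(R^L)g(S^L),
$$
which by (2.1) is doubly robust:
$$
E\,m(B;f,g)=\tau-E\big[(f-\alpha)(R^L)\,(g-\nu)(S^L)\big]. \tag{3.1}
$$
We also write $\mu(r)=E[Y\mid R^O=r]$.

**Definition 3.1.** Fix $\beta_1,\beta_2>0$ and $C_0\ge2$. The model $\mathcal P$ consists of the laws of $B$ for which (2.1) has a solution such that

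1. $R^L$ and $S^L$ have Lebesgue densities bounded by $C_0$;
2. $0\le\alpha_w\le C_0$ and $|\nu|\le1$;
3. $\|\alpha\|_{H^{\beta_1d_1}}\le C_0$ and $\|\nu\|_{H^{\beta_2d_2}}\le C_0$.

On $\mathcal P$, we define $\tau$ by (2.2) and set $\beta=\min\{\beta_1,\beta_2\}$.

The model requires no smoothness of any density or of $\mu$. It allows $R$ and $S$ to be independent, identical, or anything in between.

### 3.2 Influence Function and Efficiency Bound

The next condition makes the nuisance functions unique. We use it only in statements about efficiency and asymptotic normality.

**Assumption 3.1 (Completeness).** The densities of $R^L$ and $S^L$ are positive almost everywhere. For square-integrable $f$ and $g$, $E[f(R^L)\mid S^L]=0$ implies $f=0$, and $E[g(S^L)\mid R^L]=0$ implies $g=0$.

**Theorem 3.1.** *Let $P\in\mathcal P$ satisfy Assumption 3.1. Suppose that the upper bounds in Definition 3.1 hold with slack, and that $\alpha_0$, $\alpha_1$, and $\mathrm{Var}(Y\mid R^O)$ are bounded away from zero. Then the efficient influence function for $\tau$ in $\mathcal P$ is*
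$$
\psi(B)=\nu(S^1)-\nu(S^0)-\tau+\alpha(R^O)\{Y-\mu(R^O)\}-\alpha(R^L)\{\nu(S^L)-\mu(R^L)\},
$$
*and the efficiency bound is $V^\star=E\,\psi(B)^2$.*

**Remark 3.1.** The first two contributions to $\psi$, from the experiment and the long-term sample, parallel the surrogacy influence function of Chen and Ritzwoller (2023). The last term is the cost of linking. It vanishes when $R=S$. ∎

### 3.3 Minimax Rate

A finite efficiency bound does not imply that root-$n$ estimation is possible. Our main result shows when it is. Define
$$
\kappa_n=\begin{cases}1,&\beta>1/4,\\ \log n,&\beta=1/4,\\ n^{1/2-2\beta},&\beta<1/4.\end{cases}
$$

**Theorem 3.2.**

1. *For all $n\ge3$,*
$$
c\,n^{-\min\{1/2,\,2\beta\}}\ \le\ \inf_{\hat\tau}\sup_{P\in\mathcal P}\big(E_P(\hat\tau-\tau)^2\big)^{1/2}\ \le\ C\,\frac{\kappa_n}{\sqrt n}.
$$
*The two sides have the same order whenever $\beta\ne1/4$.*

2. *Let $\beta<1/4$ and fix any $\gamma>0$. Restrict $\mathcal P$ to laws under which $\mu$ and the densities of $S^0$, $S^1$, and $(R^L,S^L)$ have Hölder norm of order $\gamma$ at most $C_0$. Then $\sqrt n$ times the minimax root mean squared error still diverges.*

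**Remark 3.2.** With matched outcomes, the threshold for the analogous functional is $\beta_1+\beta_2=1/2$ (Robins et al., 2009; Liu et al., 2017). A smooth surrogate index can then compensate for rough weights. Mismatch removes this trade-off: the proof shows that $\beta_1<1/4$ rules out root-$n$ estimation even if $\nu$ is known up to sign. When $\beta_1=\beta_2$, however, mismatch leaves the threshold unchanged, whatever the degree of ill-posedness. ∎

## 4. Estimation

By (3.1), the pair $(\alpha,\nu)$ is a saddle point of $E\,m(B;f,g)$. We approach this saddle point using each observation once, and then evaluate the moment on fresh data.

### 4.1 Construction

Fix an integer $\ell\ge\beta\max\{d_1,d_2\}$. Let $\mathcal V_j$ be the space of functions on $[0,1]^{d_1}$ that are polynomials of degree at most $\ell$ on each dyadic cube of side $2^{-j}$.

The level-$0$ functions are an orthonormal basis of $\mathcal V_0$. For $j\ge1$, the level-$j$ functions are an orthonormal basis of $\mathcal V_j\ominus\mathcal V_{j-1}$. They are obtained by rescaling one basis of $\mathcal V_1\ominus\mathcal V_0$ to each cube of side $2^{1-j}$ (Alpert, 1993).

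Let $\phi_j$ be the vector of level-$j$ functions multiplied by $2^{-jd_1\beta}$. Define $\chi_k$ on $[0,1]^{d_2}$ in the same way, with factor $2^{-kd_2\beta}$. For $0<a<\ell+1$, the projections $f_j$ of $f\in H^a$ on the successive levels satisfy $\sum_j2^{2ja}\|f_j\|_{L^2}^2\le C\|f\|_{H^a}^2$ (DeVore and Popov, 1988). Hence, on $\mathcal P$,
$$
\alpha=\sum_j x_j^{\star\top}\phi_j,\qquad \nu=\sum_k y_k^{\star\top}\chi_k,\qquad |x^\star|+|y^\star|\le C. \tag{4.1}
$$

Put $\lambda(j,k)=jd_1+kd_2$, and retain the pairs of levels in
$$\mathcal I=\{(j,k):2^{\lambda(j,k)}\le n^2\}.$$
Define block vectors $a(B)$, $b(B)$ and a block matrix $K(B)$ by
$$
\begin{aligned}
a_k&=\{\chi_k(S^1)-\chi_k(S^0)\}\,1\{(0,k)\in\mathcal I\},\\
b_j&=Y\phi_j(R^O)\,1\{(j,0)\in\mathcal I\},\\
K_{jk}&=\phi_j(R^L)\chi_k(S^L)^\top\,1\{(j,k)\in\mathcal I\}.
\end{aligned}
$$
The truncated moment function is
$$m_n(B;x,y)=a(B)^\top y+b(B)^\top x-x^\top K(B)y.$$

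**Definition 4.1 (One-Pass Estimator).** Discard at most two observations so that $n$ is divisible by three. Split the sample into three folds of size $n_0=n/3$, and set $\eta=1/(\kappa_n\sqrt n)$.

1. On each fold, start from $x_0=0$ and $y_0=0$. Run through the observations once, setting
$$
x_i=x_{i-1}+\eta\{b(B_i)-K(B_i)y_{i-1}\},\qquad
y_i=y_{i-1}-\eta\{a(B_i)-K(B_i)^\top x_{i-1}\}.
$$
Let $(\bar x,\bar y)$ be the average of iterates $0,\dots,n_0-1$.

2. For an observation in fold $l$, let $\hat x$ be $\bar x$ from fold $l+1$ and let $\hat y$ be $\bar y$ from fold $l+2$, with indices taken modulo three. Put $\hat\alpha=\hat x^\top\phi$. Let $\hat\mu$ be any estimate of $\mu$ with $|\hat\mu|\le1$, computed outside fold $l$. Set
$$
\hat m_i=m_n(B_i;\hat x,\hat y)-\hat\alpha(R_i^O)\hat\mu(R_i^O)+\hat\alpha(R_i^L)\hat\mu(R_i^L).
$$

3. Report $\hat\tau=n^{-1}\sum_i\hat m_i$ and $\hat V=n^{-1}\sum_i(\hat m_i-\hat\tau)^2$.

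**Remark 4.1.** Each observation activates $O(\log n)$ basis functions. The recursion therefore takes $O(n\log^2n)$ operations, although it has up to order $n^2$ coefficients. The terms involving $\hat\mu$ have mean zero and serve only to reduce variance. ∎

### 4.2 Large-Sample Theory

**Theorem 4.1.** *The estimator in Definition 4.1 satisfies*
$$\sup_{P\in\mathcal P}E_P(\hat\tau-\tau)^2\le C\kappa_n^2/n.$$

By Chebyshev's inequality, the theorem also yields confidence intervals of length of order $\kappa_n/\sqrt n$ that are valid uniformly over $\mathcal P$.

**Remark 4.2.** A conventional analysis controls the mean squared length of the coefficient error, which is the trace of its second-moment matrix. The noise contributes $\sum_j2^{jd_1(1-2\beta)}$ to this trace, and the sum is finite only if $\beta>1/2$.

We control the Frobenius norm of the same matrix. The corresponding sum is $\sum_j2^{jd_1(1-4\beta)}$, which is finite if $\beta>1/4$. The coefficient error can then be very long, but it is spread over many directions. An independent vector is nearly orthogonal to it. Using each observation once, and fitting $\hat x$ and $\hat y$ on different folds, ensures that the error is only ever multiplied by independent quantities. ∎

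**Theorem 4.2.** *Let $\beta>1/4$ and let $P\in\mathcal P$ satisfy Assumption 3.1. Suppose that $\hat\mu$ is consistent in mean square, at any rate. Then*
$$
\sqrt n(\hat\tau-\tau)=\frac1{\sqrt n}\sum_{i=1}^n\psi(B_i)+o_p(1)\ \overset{d}{\to}\ \mathcal N(0,V^\star),\qquad \hat V\overset{p}{\to}V^\star .
$$

Under the conditions of Theorem 3.1, the estimator is therefore efficient and Wald intervals are asymptotically valid. The singular values of the operator may decay arbitrarily fast, and no rate of convergence is needed for any nuisance estimate. A histogram regression suffices for $\hat\mu$.

### 4.3 Other Designs

The upper bound uses little of the structure of the three-source design. Let $B$ now be an arbitrary observation, and let $f=(f_1,\dots,f_p)$ and $g=(g_1,\dots,g_q)$ be functions on unit cubes.

**Theorem 4.3.** *Let $m(B;f,g)$ be a finite sum of terms of the forms*
$$A,\qquad Af_k(U),\qquad Ag_l(V),\qquad Af_k(U)g_l(V),$$
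*where $A$, $U$, and $V$ are known functions of $B$ that may differ across terms. Assume that:*

1. *in each term, $|A|\le C_0$, and the laws of $U$ and $V$ restricted to the event $\{A\ne0\}$ have Lebesgue densities at most $C_0$;*
2. *there are $f^\star$ and $g^\star$ such that $E\,m(B;f^\star,g)=E\,m(B;f,g^\star)=\theta$ for all bounded $f$ and $g$;*
3. *each component of $f^\star$ and $g^\star$ has norm at most $C_0$ in $H^{\beta d}$, where $d$ is the dimension of its domain.*

*Then there is an estimator with $E(\hat\theta-\theta)^2\le C\kappa_n^2/n$. The constant depends only on $\beta$, $C_0$, the dimensions, and the number of terms.*

Theorem 3.2 shows that the exponent cannot be improved for this class. We give three examples, each subject to conditions 1 and 3.

**Matched outcomes.** Multiplied by the sampling fraction, both influence functions in Chen and Ritzwoller (2023) give moments of this form. The $f_k$ are the weights and the $g_l$ are the outcome means. With a common smoothness index, their product-rate condition requires $\beta>1/2$. Theorem 4.3 gives the root-$n$ rate for $\beta>1/4$.

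**Instrumental variables.** Suppose that $E[Y-g^\star(V)\mid U]=0$ and $\theta=E[\omega(V)g^\star(V)]$ for a known bounded $\omega$. Suppose also that $E[f^\star(U)\mid V]=\omega(V)$ has a solution. The theorem applies to $m=\omega(V)g(V)+f(U)\{Y-g(V)\}$.

**Many short panels.** Let the outcomes $S_1,\dots,S_T=Y$ form a Markov chain whose transitions are common to both arms and to all panels. The experiment records wave $t$. Each panel $e$ records two waves $i<j$, and may have its own initial distribution.

Suppose that the panels form a path from $t$ to $T$. Let $\epsilon_e=1$ if the path crosses panel $e$ forward in time, and $\epsilon_e=-1$ otherwise. With $g_T(y)=y$, take
$$
m=g_t(S_t^1)-g_t(S_t^0)+\sum_e\epsilon_e\,f_e(S_i^e)\{g_j(S_j^e)-g_i(S_i^e)\}.
$$
If $g_i=E[Y\mid S_i=\cdot\,]$ for every $i$, each summand has mean zero. If each $f_e$ is the density of the treated-minus-control law of $S_i$ relative to panel $e$, the means telescope. In either case $E\,m=\tau$.

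## 5. Conclusion

A long-term effect can be estimated at the root-$n$ rate even when the experiment and the long-term data share no short-term outcome. A linking sample and more than $d/4$ derivatives of each nuisance function suffice, and fewer derivatives do not.

Several questions remain. Our bounds differ by a logarithm at $\beta=1/4$. The estimator needs a lower bound on $\beta$, and we do not study adaptation to it. The Wald intervals are justified only at fixed complete distributions, while the uniform intervals involve a conservative constant. Finally, sequential surrogacy is a strong assumption, and methods for assessing sensitivity to it would be useful.

## Appendix A. Proofs of Results in the Main Text

Where no confusion can arise, $(R,S)$ denotes a draw from the linking sample.

### A.1 Proof of Proposition 2.1

The first identity in (2.1) holds by design. By Assumptions 2.2 and 2.3, the law of $(R(w),S(w))$ has density $\alpha_w(R)$ with respect to that of $(R,S)$. Together with Assumption 2.1, this gives the second identity. It also gives
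$$E\,Y(w)=E\,\nu(S(w))=E[\alpha_w(R)\nu(S)],$$
and hence (2.2). The third identity follows from $E[Y\mid R,S]=\nu(S)$.

If $(\alpha_0',\alpha_1',\nu')$ is another bounded solution, then
$$
E[\alpha(R)\nu(S)]=E[\nu(S^1)-\nu(S^0)]=E[\alpha'(R)\nu(S)]=E[\alpha'(R^O)Y]=E[\alpha'(R)\nu'(S)].\qquad∎
$$

### A.2 Proof of Theorem 3.1

**Pathwise Differentiability.** Let $P_t$ be a path in $\mathcal P$ through $P$ that is differentiable in quadratic mean. Denote its nuisance functions by $\alpha^t$ and $\nu^t$.

The Sobolev ball is compact in $L^2$. Any limit point $\alpha'$ of $\alpha^t$ as $t\to0$ satisfies $E[\alpha'(R)g(S)]=E[\alpha(R)g(S)]$ for all bounded $g$. Completeness gives $\alpha'=\alpha$, so $\alpha^t\to\alpha$ in $L^2$.

The terms of $\psi$ that contain $\mu$ have total mean zero under $P_t$. Applying (3.1) and (2.1) under $P_t$,
$$
E_t\psi=\tau_t-\tau-E_tZ_t,\qquad Z_t=(\alpha-\alpha^t)(R^L)\,\nu(S^L)-(\alpha-\alpha^t)(R^O)\,Y .
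$$
Under $P$, (2.1) gives $EZ_t=0$. By Cauchy–Schwarz, $|E_tZ_t|$ is therefore at most $C\|\alpha-\alpha^t\|_{L^2}$ times the Hellinger distance between $P_t$ and $P$. This product is $o(t)$. Since $\psi$ is bounded, the derivative of $\tau_t$ at zero is the inner product of $\psi$ with the score.

**Membership in the Tangent Space.** Let $\omega=-\alpha(R)\{\nu(S)-\mu(R)\}$, which is bounded and has mean zero given $R$. Let $p_0,p_1,p$ be polynomials with $E\,p_w(R)=0$. Define a path as follows.

- Multiply the linking law by $1+t\omega$.
- Replace $\alpha_w$ by $\alpha_w+tp_w$ and $\nu$ by $\nu+tp$, and define the two arms by (2.1).
- Multiply the law of $Y$ given $R^O$ by $1+(Y-\mu)(\mu_t-\mu)/\sigma^2$, where $\sigma^2=\mathrm{Var}(Y\mid R^O)$ and $\mu_t=E[(1+t\omega)(\nu+tp)\mid R]$.

For small $t$, this path lies in $\mathcal P$. Its scores in the linking sample, the long-term sample, and arm $w$ are
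$$
\omega,\qquad \frac{Y-\mu}{\sigma^2}\,E[p(S)+\omega\nu(S)\mid R],\qquad \frac{E[p_w(R)+\alpha_w(R)\omega\mid S]}{E[\alpha_w(R)\mid S]}.
$$

Polynomials are dense in $L^2$, and by completeness both conditional expectation operators have dense range. We can thus choose $p$ so that the second score approximates $\alpha(Y-\mu)$. We can choose $p_w$ so that the third approximates $(2w-1)\{\nu-E\nu(S^w)\}$. The constraint $Ep_w=0$ causes no difficulty, because the function that $E[p_w\mid S]$ must approximate has mean zero.

Hence $\psi$ is a limit of scores, and it is the efficient influence function. ∎

### A.3 Proof of Theorem 3.2

The upper bound is Theorem 4.1. We prove the lower bounds.

**Construction.** On each of the two cubes, fix a nonzero smooth function with compact support in the interior, integral zero, and supremum norm at most one. Denote these by $h$ and $\zeta$, and put $c_h=\int h^2$ and $c_\zeta=\int\zeta^2$.

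Split the domain of $h$, of dimension $d$, into $N$ congruent subcubes, where $N\le n^2$ is a $d$-th power. For $\sigma\in\{-1,1\}^N$, let $f_\sigma$ equal $\sigma_k$ times a rescaled copy of $h$ on subcube $k$. Then
$$\int f_\sigma=0,\qquad \int f_\sigma f_{\sigma'}=c_h\,\sigma^\top\sigma'/N.$$
The Sobolev and Hölder norms of $f_\sigma$ of order $a$ are $O(N^{a/d})$. This follows by scaling for integer $a$ and by interpolation otherwise.

For a small constant $c_0$, set
$$\rho=c_0N^{1/4}n^{-1/2}\le c_0,\qquad \varepsilon=c_0N^{-\beta}.$$
Take $\alpha_0=1$, and let $Y\in\{-1,1\}$ have conditional mean $\nu(S)$. There are two cases.

*Case $\beta=\beta_1$.* Let $(R,S)$ have density $1+\rho f_\sigma(r)\zeta(s)$, and take $\alpha_1=1+\varepsilon f_\sigma$ and $\nu=\pm c_0\zeta$. Then $S^0$ is uniform and $S^1$ has density $1+\varepsilon\rho c_h\zeta$. Neither law depends on $\sigma$ or on the sign. Relative to the uniform law, $(R^O,Y)$ has density $1\pm c_0\rho c_\zeta\,yf_\sigma(r)$.

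*Case $\beta=\beta_2$.* Let $(R,S)$ have density $1+\rho\zeta(r)f_\sigma(s)$, and take $\alpha_1=1\pm c_0\zeta$ and $\nu=\varepsilon f_\sigma$. Then $S^0$ is uniform and $(R^O,Y)$ has density $1+\varepsilon\rho c_h\,y\zeta(r)$. Neither law depends on $\sigma$ or on the sign. The density of $S^1$ is $1\pm c_0\rho c_\zeta f_\sigma$.

For small $c_0$, all of these laws belong to $\mathcal P$ and arise from Assumptions 2.1–2.3. In both cases,
$$
\tau=\pm\tau_N,\qquad \tau_N=c_0c_hc_\zeta\,\varepsilon\rho=c\,N^{1/4-\beta}n^{-1/2}.
$$

**Comparison of Mixtures.** Let $Q_\pm$ be the law of the data when $\sigma$ is uniform on $\{-1,1\}^N$. Two of the four samples depend on $\sigma$. Let $Q_0$ make those two uniform and leave the others unchanged. For independent uniform $\sigma$ and $\sigma'$,
$$
1+\chi^2(Q_\pm,Q_0)=E\left[\Big(1+\rho^2c_hc_\zeta\frac{\sigma^\top\sigma'}{N}\Big)^n\Big(1+c_0^2\rho^2c_hc_\zeta^2\frac{\sigma^\top\sigma'}{N}\Big)^n\right]\le\exp\Big(\frac{2n^2\rho^4}{N}\Big)=e^{2c_0^4}.
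$$
Here we used $1+x\le e^x$, $E\,e^{t\sigma^\top\sigma'}\le e^{Nt^2/2}$, and $c_h,c_\zeta,c_0\le1$.

For small $c_0$, the total variation distance between $Q_+$ and $Q_-$ is therefore at most $1/4$. By Le Cam's two-point inequality, every estimator has worst-case root mean squared error at least $c\,\tau_N$.

**Choice of $N$.** Taking $N=1$ gives the bound $cn^{-1/2}$. Taking the largest admissible $N$, which is of order $n^2$, gives $cn^{-2\beta}$. This proves part 1.

For part 2, take the largest admissible $N\le n^{2/(1+4\gamma/d)}$. Then $\rho N^{\gamma/d}\le c_0$, so the Hölder restrictions hold for small $c_0$. Moreover, $\sqrt n\,\tau_N=cN^{1/4-\beta}\to\infty$. ∎

### A.4 Proof of Theorem 4.1

Put $\delta_n=n^{-2\beta}$. In every case, $\kappa_n\ge1$ and $\delta_n\le\kappa_n/\sqrt n$. We regard all coefficient vectors as elements of $\ell^2$.

**A Norm for Random Vectors.** For a random element $Z$ of $\ell^2$ with $E|Z|^2<\infty$, define
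$$
[\![Z]\!]=\|E\,ZZ^\top\|_F^{1/2}=\sup\big\{(E\,Z^\top\Gamma Z)^{1/2}:\ \Gamma\succeq0,\ \|\Gamma\|_F\le1\big\}.
$$

**Lemma A.1.**

(a) *$[\![\cdot]\!]$ is a norm that equals $|\cdot|$ on constant vectors. For a fixed operator $A$, $[\![AZ]\!]\le\|A\|[\![Z]\!]$.*

(b) *For any $\sigma$-field $\mathcal F$, $[\![Z-E[Z\mid\mathcal F]]\!]\le[\![Z]\!]$. For martingale differences $\xi_i$, $[\![\sum_i\xi_i]\!]^2\le\sum_i[\![\xi_i]\!]^2$.*

(c) *If $Z$ and $Z'$ are independent, then $E(Z^\top Z')^2\le[\![Z]\!]^2[\![Z']\!]^2$.*

*Proof.* For each $\Gamma\succeq0$, the map $Z\mapsto(E\,Z^\top\Gamma Z)^{1/2}$ is a Hilbert seminorm. It satisfies the triangle inequality and both claims in (b). Take suprema over $\Gamma$, and use $\|A^\top\Gamma A\|_F\le\|A\|^2\|\Gamma\|_F$ for (a). For (c), take $\Gamma$ proportional to $E\,Z'Z'^\top$. ∎

**Bounds on the Random Matrices.** For a finite set $\mathcal J$ of pairs of levels, define $K_{\mathcal J}(B)$ as $K(B)$ with $\mathcal J$ in place of $\mathcal I$. Let $\Lambda_{\mathcal J}$ be the scalar matrix with entries $2^{\lambda(j,k)(1/4-\beta)}1\{(j,k)\in\mathcal J\}$. Let $K_\infty$ be the untruncated operator with blocks $E[\phi_j(R)\chi_k(S)^\top]$, and put $D=K_\infty-E\,K(B)$.

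**Lemma A.2.**

(a) *If $Z$ is independent of $B$, then $[\![K_{\mathcal J}(B)Z]\!]\le C\|\Lambda_{\mathcal J}\|[\![Z]\!]$. The same bound holds for the transpose.*

(b) *If $U$ has density at most $C_0^2$, then $[\![(\phi_j(U))_{j:(j,0)\in\mathcal J}]\!]\le C\|\Lambda_{\mathcal J}\|$. The analogous bound holds for $\chi$.*

(c) *$\|\Lambda_{\mathcal I}\|\le C\kappa_n$. If $\beta>1/4$ and $\lambda>q$ on $\mathcal J$, then $\|\Lambda_{\mathcal J}\|\le C2^{-q(\beta-1/4)}$.*

(d) *$\|K_\infty\|\le C$ and $\|D\|\le C\delta_n$.*

*Proof.* We first show that, for any matrix $G$ and any $U$ as in (b),
$$
\big(E\{\phi_j(U)^\top G\,\phi_{j'}(U)\}^2\big)^{1/2}\le C\,2^{(j+j')d_1(1/4-\beta)}\|G\|_F. \tag{A.1}
$$
By symmetry, assume $j\le j'$. Consider a cube $Q$ that supports level-$j'$ functions. Only boundedly many coordinates of $\phi_j$ and $\phi_{j'}$ are nonzero on $Q$. Let $G_Q$ be the corresponding submatrix of $G$. On $Q$,
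$$(\phi_j^\top G\phi_{j'})^2\le C\,2^{(j+j')d_1(1-2\beta)}\|G_Q\|_F^2.$$
The cube has probability at most $C2^{-j'd_1}$, and different cubes use disjoint columns of $G$. Summing over $Q$ and using $2^{-j'd_1}\le2^{-(j+j')d_1/2}$ gives (A.1). The same bound holds for $\chi$.

For (a), let $\Sigma=E\,ZZ^\top$ and fix $\Gamma\succeq0$. Independence gives
$$
E\big[(K_{\mathcal J}Z)^\top\Gamma K_{\mathcal J}Z\big]=\sum_{(j,k),(j',k')\in\mathcal J}E\big[\{\phi_j(R)^\top\Gamma_{jj'}\phi_{j'}(R)\}\{\chi_k(S)^\top\Sigma_{kk'}\chi_{k'}(S)\}\big].
$$
Apply Cauchy–Schwarz and (A.1) to each term. This step uses only the marginal laws of $R$ and $S$. Let $\tilde\Gamma$ and $\tilde\Sigma$ be the scalar matrices with entries $\|\Gamma_{jj'}\|_F$ and $\|\Sigma_{kk'}\|_F$. The sum is at most
$$
C\,\mathrm{tr}\big(\tilde\Gamma\Lambda_{\mathcal J}\tilde\Sigma\Lambda_{\mathcal J}^\top\big)\le C\|\Lambda_{\mathcal J}\|^2\|\Gamma\|_F\|\Sigma\|_F .
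$$
This proves (a).

For (b), let $v$ be the column $k=0$ of $\Lambda_{\mathcal J}$. By (A.1),
$$E\,\phi(U)^\top\Gamma\phi(U)\le Cv^\top\tilde\Gamma v\le C\|\Lambda_{\mathcal J}\|^2\|\Gamma\|_F,$$
where $\phi$ is restricted to the stated levels.

For (c), the norm of a nonnegative matrix is at most the largest of its row and column sums. These sums are geometric. On $\mathcal I$, they are $O(1)$ if $\beta>1/4$, $O(\log n)$ if $\beta=1/4$, and $O((n^2)^{1/4-\beta})$ if $\beta<1/4$. The second claim follows in the same way.

For (d), the marginal density bounds give $|E[f(R)g(S)]|\le C_0\|f\|_{L^2}\|g\|_{L^2}$. Block $(j,k)$ of $K_\infty$ therefore has norm at most $C2^{-\lambda(j,k)\beta}$. The row and column sums of these bounds are $O(1)$ over all pairs, and $O(n^{-2\beta})$ over pairs outside $\mathcal I$. ∎

Since $|Y|\le1$ and $S^w$ has density at most $C_0^2$, parts (b) and (c) give $[\![a(B)]\!]+[\![b(B)]\!]\le C\kappa_n$.

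By (2.1) and (4.1), $E\,b(B)$ agrees with $K_\infty y^\star$ on the retained levels and is zero on the others. On those other levels, $K_\infty y^\star$ agrees with $Dy^\star$. The same reasoning applies to $a$. Therefore
$$
|E\,b(B)-K_\infty y^\star|+|E\,a(B)-K_\infty^\top x^\star|\le C\delta_n. \tag{A.2}
$$
Also, $\tau=x^{\star\top}K_\infty y^\star$. For $x$ and $y$ supported on the retained levels, it follows that
$$
E\,m_n(B;x,y)=\tau-(x-x^\star)^\top K_\infty(y-y^\star)+x^\top Dy. \tag{A.3}
$$

**Analysis of the Recursion.** Write $u=(x,y)$ and $\Delta_i=u_i-u^\star$, and let $\bar\Delta$ be the average of $\Delta_0,\dots,\Delta_{n_0-1}$. Define the skew-symmetric operator
$$
H=\begin{pmatrix}0&-K_\infty\\K_\infty^\top&0\end{pmatrix}.
$$

**Lemma A.3.** *We have $\max_{i\le n_0}[\![\Delta_i]\!]\le C$ and $[\![H\bar\Delta]\!]\le C\kappa_n/\sqrt n$.*

*Proof.* Split each update into its conditional mean and a martingale difference $\xi_i$:
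$$
\Delta_i=(I+\eta H)\Delta_{i-1}+\eta z_i+\eta\xi_i, \tag{A.4}
$$
where
$$
z_i=\big(Dy_{i-1}+E\,b-K_\infty y^\star,\ \ -D^\top x_{i-1}-E\,a+K_\infty^\top x^\star\big).
$$
The observation $B_i$ is independent of $u_{i-1}$. Lemmas A.1 and A.2 and the bound (A.2) therefore give
$$
[\![z_i]\!]\le C\delta_n(1+[\![\Delta_{i-1}]\!]),\qquad [\![\xi_i]\!]\le C\kappa_n(1+[\![\Delta_{i-1}]\!]). \tag{A.5}
$$

Put $T=I+\eta H$. Skew-symmetry gives $\|T\|^2\le1+\eta^2\|H\|^2\le1+C/n$, so $\|T^i\|\le C$ for $i\le n$. Iterating (A.4),
$$
\Delta_i=-T^iu^\star+\eta\sum_{l\le i}T^{i-l}z_l+\eta\sum_{l\le i}T^{i-l}\xi_l. \tag{A.6}
$$
Apply the triangle inequality and Cauchy–Schwarz to the first sum, and Lemma A.1(b) to the second. This gives
$$
[\![\Delta_i]\!]^2\le C+C\eta^2(n\delta_n^2+\kappa_n^2)\sum_{l<i}(1+[\![\Delta_l]\!]^2)\le C+\frac Cn\sum_{l<i}[\![\Delta_l]\!]^2 .
$$
The discrete Gronwall inequality proves the first claim.

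For the second claim, sum (A.4) over $i$ to obtain
$$
H\bar\Delta=\frac{\Delta_{n_0}-\Delta_0}{n_0\eta}-\frac1{n_0}\sum_iz_i-\frac1{n_0}\sum_i\xi_i .
$$
By (A.5) and the first claim, the three terms have norms at most $C/(n\eta)$, $C\delta_n$, and $C\kappa_n/\sqrt n$. Each of these is at most $C\kappa_n/\sqrt n$. ∎

**Bias and Variance.** It suffices to bound the error of the average of $\hat m_i$ over one fold. The vectors $\hat x$ and $\hat y$ and the observations in that fold are mutually independent.

Given the other two folds, the terms containing $\hat\mu$ have total mean zero, because $R^O\overset{d}{=}R^L$. The conditional bias is therefore given by (A.3). The vector $K_\infty(\hat y-y^\star)$ is, up to sign, a block of $H\bar\Delta$. Lemmas A.1(c) and A.3 give
$$
E\{(\hat x-x^\star)^\top K_\infty(\hat y-y^\star)\}^2\le C[\![\hat x-x^\star]\!]^2\,\frac{\kappa_n^2}{n},\qquad E(\hat x^\top D\hat y)^2\le C\delta_n^2. \tag{A.7}
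$$
Both quantities are $O(\kappa_n^2/n)$.

The expected conditional variance is at most $E\,\hat m_i^2/n_0$. Since $\hat x$ is independent of $K(B_i)\hat y$,
$$
E\{\hat x^\top K(B_i)\hat y\}^2\le[\![\hat x]\!]^2[\![K(B_i)\hat y]\!]^2\le C\kappa_n^2 .
$$
Lemmas A.1(c) and A.2(b) give the same bound for the second moments of $a(B_i)^\top\hat y$, $b(B_i)^\top\hat x$, $\hat\alpha(R_i^O)$, and $\hat\alpha(R_i^L)$. As $|\hat\mu|\le1$, we conclude that $E\,\hat m_i^2\le C\kappa_n^2$. ∎

### A.5 Proof of Theorem 4.2

Here $\kappa_n=1$, $\eta=n^{-1/2}$, and $\sqrt n\,\delta_n\to0$.

**Consistency of the Coefficients.** We show that $[\![\bar\Delta]\!]\to0$.

If $K_\infty y=0$, then $g=y^\top\chi$ satisfies $E[g(S)\mid R]=0$, so $y=0$ by Assumption 3.1. The same holds for $K_\infty^\top$. Hence $H$ is injective.

Let $\Pi_\epsilon$ be the spectral projection of $H^\top H$ onto $[0,\epsilon^2)$. It commutes with $H$ and tends strongly to zero as $\epsilon\to0$. For fixed $\epsilon$, Lemma A.3 gives
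$$[\![(I-\Pi_\epsilon)\bar\Delta]\!]\le[\![H\bar\Delta]\!]/\epsilon\to0.$$
Applying $\Pi_\epsilon$ to (A.6) gives
$$
[\![\Pi_\epsilon\bar\Delta]\!]\le C|\Pi_\epsilon u^\star|+C\sqrt n\,\delta_n+C\max_l[\![\Pi_\epsilon\xi_l]\!].
$$

Let $P_q$ be the finite-rank projection onto the levels with $jd_1\le q$ in $x$ and $kd_2\le q$ in $y$. Parts (a)–(c) of Lemma A.2 give $[\![(I-P_q)\xi_l]\!]\le C2^{-q(\beta-1/4)}$, uniformly in $l$ and $n$. Thus
$$
[\![\Pi_\epsilon\xi_l]\!]\le C\|\Pi_\epsilon P_q\|+C2^{-q(\beta-1/4)} .
$$
Let $n\to\infty$, then $\epsilon\to0$, and then $q\to\infty$. Because $P_q$ has finite rank, $\|\Pi_\epsilon P_q\|\to0$ as $\epsilon\to0$. The claim follows, and (A.7) shows that the conditional bias is $o_p(n^{-1/2})$.

**Convergence of the Estimated Moments.** We show that
$$
E\{\hat m_i-\tau-\psi(B_i)\}^2\to0. \tag{A.8}
$$

First, $\|\hat\alpha-\alpha\|_{L^2}^2$ is a diagonal quadratic form in $\hat x-x^\star$. Its matrix has squared Frobenius norm at most $C\sum_j2^{jd_1(1-4\beta)}<\infty$. Hence
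$$E\|\hat\alpha-\alpha\|_{L^2}^2\le C[\![\hat x-x^\star]\!]^2\to0.$$
The same holds for $\hat y^\top\chi-\nu$. Since $\alpha$, $Y$, and $\hat\mu$ are bounded and $\hat\mu$ is consistent, this handles every term of $\hat m_i$ except $\hat x^\top K(B_i)\hat y$.

For that term, Lemmas A.1(c) and A.2(a) give
$$
E\{\hat x^\top K(B_i)\hat y-x^{\star\top}K(B_i)y^\star\}^2\le C[\![\hat x-x^\star]\!]^2+C[\![\hat y-y^\star]\!]^2\to0 .
$$
As $n$ grows, $x^{\star\top}K(B)y^\star$ is Cauchy in $L^2(P)$ by parts (a) and (c) of Lemma A.2. Its limit is $\alpha(R)\nu(S)$, because the double series obtained from (4.1) converges absolutely in $L^1(P)$. This proves (A.8).

**Conclusion.** Within a fold, the variables $\hat m_i-\tau-\psi(B_i)$ are independent and identically distributed given the other folds. Their conditional mean is $o_p(n^{-1/2})$. By (A.8), their conditional variance is $o_p(1)$. Their average is therefore $o_p(n^{-1/2})$.

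Summing over the three folds gives the linear expansion, and the central limit theorem gives the limit law. Consistency of $\hat V$ follows from (A.8) and the law of large numbers. ∎

### A.6 Proof of Theorem 4.3

Expand each $f_k$ and $g_l$ in the weighted basis of Section 4.1 for its own dimension. Stack the coefficients into $x$ and $y$. Then
$$m=A_0+a^\top y+b^\top x-x^\top Ky,$$
where $A_0$ is bounded. Truncate each bilinear term to its own set $\mathcal I$, and each linear term to levels with $2^{jd}\le n^2$. Apply Definition 4.1 with $\hat\mu=0$, adding $A_0(B_i)$ to $\hat m_i$.

The proof of Lemma A.2 applies to each term. A multiplier contributes at most $C_0^2$ to each Cauchy–Schwarz bound, and the density bounds are needed only where it is nonzero. By the triangle inequality, the lemma holds for the stacked arrays.

Let $a_\infty$, $b_\infty$, and $K_\infty$ be the untruncated means. Condition 2 says that $E\,m$ does not depend on $y$ when $x=x^\star$, and does not depend on $x$ when $y=y^\star$. Therefore
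$$
a_\infty=K_\infty^\top x^\star,\qquad b_\infty=K_\infty y^\star,\qquad \theta=EA_0+x^{\star\top}K_\infty y^\star .
$$
These identities give (A.2) and (A.3), with $\theta$ in place of $\tau$. Condition 3 gives $|u^\star|\le C$. Lemma A.3 and the bias and variance bounds in Section A.4 use nothing else, so they apply unchanged. ∎
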